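\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Spectral Rigidity by Counting at Uncrossed Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r_1\le r_2\le\cdots$ be a deterministic real sequence tending to infinity. Djellouli recently proved that its random perturbation $\{r_n+g_n\}$ is number rigid if $|g_1|+\cdots+|g_n|=\mathrm{o}(r_n)$ almost surely, and applied this to stochastic operators with heavy tailed noise. We give a proof of a few lines that uses no test functions. Most real numbers are not crossed by any point as it moves from $r_n$ to $r_n+g_n$, and below such a number the point count is known exactly. The same idea allows $\mathrm{o}(r_n)$ to be replaced by an eventual upper bound $cr_n$ with $c<1/2$, which is optimal. It also yields number rigidity under the gap condition for which Djellouli and Gaudreau Lamarre proved deletion singularity.
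\end{abstract}

\section{Introduction}

A point process on $\R$ is number rigid when the points lying outside any bounded set reveal how many points lie inside it. The property was observed for the one-dimensional Coulomb gas in \cite{AM}, and its systematic study began with \cite{GP,HS}. It has since been established for determinantal processes (e.g.\ \cite{GP,Buf}), perturbed lattices (e.g.\ \cite{HS,PS,DD}) and spectra of random Schr\"odinger operators (e.g.\ \cite{GGL}).

This paper concerns the main result of Djellouli \cite{Dj}, a pathwise criterion for number rigidity that requires neither moments nor independence. Our purpose is to give a simpler proof of that criterion in its full generality. We then record what else the new argument gives.

\subsection{Motivation and Set-Up}

A \emph{configuration} is a locally finite counting measure $\mu$ on $\R$, with multiple points allowed. The space of configurations carries the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(A)$ for Borel sets $A$.

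\begin{definition}
A random configuration $\Pi$ is \emph{number rigid} if each bounded Borel set $B$ admits a measurable function $F$ with $F(\Pi|_{B^c})=\Pi(B)$ almost surely.
\end{definition}

Throughout the paper, $r_1\le r_2\le\cdots$ are deterministic real numbers with $r_n\to\infty$, and $s_1<s_2<\cdots$ are their distinct values. The perturbations $g_1,g_2,\ldots$ are real random variables with an arbitrary joint law. For finite $S\subset\N$ we write
\[
x_n=r_n+g_n,\qquad \Pi=\sum_{n\ge1}\delta_{x_n},\qquad \Pi_S=\sum_{n\notin S}\delta_{x_n}.
\]
Every hypothesis below forces $x_n\to\infty$ almost surely, so $\Pi$ is locally finite. In the motivating case, the $r_n$ are the eigenvalues of a fixed operator and the $x_n$ are those of a random perturbation of it.

The usual route to rigidity is to find test functions $f$ close to $1$ for which $\int f\,d\Pi$ has small variance \cite{GP}. This is hard to carry out when the noise is heavy tailed or strongly correlated. Peres and Sly \cite[Lemma 2.2]{PS} found a pathwise way to detect deleted points, by following an infinite chain of wrongly matched points. Djellouli and Gaudreau Lamarre developed that idea into the following result.

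\begin{theorem}[{\cite[Theorem 2.2]{DL}}, one-sided case]\label{thm: gap}
Assume that almost surely
\begin{equation}\label{eqn: gap}
\max_{i:\,0\le r_i\le s_k}|g_i|=\mathrm{o}(s_k-s_{k-1})\qquad\text{as }k\to\infty.
\end{equation}
Then the completed laws of $\Pi_S$ and $\Pi_T$ are mutually singular whenever $|S|\ne|T|$.
\end{theorem}

The case $T=\varnothing$ of this conclusion is called \emph{deletion singularity}.

\subsection{New Results}

Our main contribution is a new proof of the following statement.

\begin{prop}[Djellouli {\cite[Proposition 1.8]{Dj}}]\label{prop: main}
The process $\Pi$ is number rigid provided that almost surely
\begin{equation}\label{eqn: sum}
\sum_{i=1}^n|g_i|=\mathrm{o}(r_n)\qquad\text{as }n\to\infty.
\end{equation}
\end{prop}

The proof, given in Section \ref{sec: main proof}, consists of two observations. If no point crosses the level $t$ on its way from $r_i$ to $x_i$, then the number of points below $t$ is unchanged. The $i$th point crosses only an interval of length $|g_i|$, so by \eqref{eqn: sum} the crossed levels have density zero. To find $\Pi(B)$, one therefore counts how many points appear to be missing below each level and takes the majority answer.

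The only earlier proof we know is the one in \cite[Section 3.1]{Dj}. It approximates the constant $1$ by $\phi_R(x)=(R-x)_+/R$ and bounds the centered linear statistic
\[
Y_R=\sum_i\big(\phi_R(x_i)-\phi_R(r_i)\big)
\]
by a Lipschitz estimate. It then introduces the last index $m_n$ that can contribute to $Y_{r_n}$, proves that $r_{m_n}/r_n\to1$, and passes to the limit in the approximation on $B$. Our proof needs none of these steps, because the approximation is replaced by an exact identity between integers.

That identity does not depend on how many points cross the remaining levels, and it is only needed at a majority of levels. This leads to a stronger criterion. Let $K_k$ be the smallest closed interval containing $s_k$ and every $x_i$ with $r_i=s_k$, and let $w_k$ be its length.

\begin{prop}\label{prop: sharp}
Assume that almost surely
\begin{equation}\label{eqn: sharp}
\limsup_{k\to\infty}\frac{w_1+\cdots+w_k}{s_k}<\frac12.
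\end{equation}
Then there is a measurable function $F$, depending only on $(r_n)$, such that almost surely $F(\Pi_S)=|S|$ for all finite $S\subset\N$. In particular $\Pi$ is number rigid, and $\Pi_S$ and $\Pi_T$ have mutually singular laws whenever $|S|\ne|T|$.
\end{prop}

We prove this in Section \ref{sec: sharp proof}. It contains both Theorem \ref{thm: gap} and Proposition \ref{prop: main}.

\begin{corollary}\label{cor: both}
The conclusions of Proposition \ref{prop: sharp} hold if almost surely $\limsup_n r_n^{-1}\sum_{i\le n}|g_i|<1/2$. They also hold if \eqref{eqn: gap} is satisfied almost surely.
\end{corollary}

\begin{proof}
In the first case, \eqref{eqn: sharp} follows from $w_k\le\sum_{i:\,r_i=s_k}|g_i|$. In the second case, we have $w_k\le2\max_{i:\,r_i=s_k}|g_i|=\mathrm{o}(s_k-s_{k-1})$. Since $s_k\to\infty$, summing gives $w_1+\cdots+w_k=\mathrm{o}(s_k)$.
\end{proof}

\begin{remark}
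The constant $1/2$ is optimal in both statements, as a variant of \cite[Example 2.10]{DL} shows. Take $r_n=n$ and $g_n=\varepsilon/2$, where $\varepsilon$ is a single fair random sign. Both upper limits equal $1/2$. The configuration outside $[0,1]$ is always $\{3/2,5/2,\ldots\}$, whereas $\Pi([0,1])$ is $0$ or $1$ with equal probability.
\end{remark}

\begin{remark}\label{rmk: credit}
Several ingredients have a history. The difference of two eigenvalue counting functions is the classical spectral shift function, and the constancy of the count below an uncrossed level is a basic fact of perturbation theory \cite{Kato}. Rigidity has been obtained by counting through a matching with a lattice in \cite[Section 7]{KLY}; see also \cite[Section 5.1.4]{LR}. It has been obtained by averaging the deviation from a deterministic background in \cite{AM} and, for stationary perturbed lattices, in \cite{DD}.

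The proof in \cite{Dj} is also of the averaging kind. In the notation of Section \ref{sec: proofs},
\[
Y_R=-\frac1R\int_{-\infty}^R D_\Pi(t)\,dt.
\]
Thus \cite{Dj} uses the mean of the function whose majority value we use. Section \ref{sec: bounded} gives an example in which this mean diverges while the majority value remains correct.
\end{remark}

\section{Applications}

The applications in \cite[Section 2]{Dj} rely only on the statement of Proposition \ref{prop: main}, so we do not repeat them. We give two examples with repeated $r_n$. Nothing in this section is used in the proofs.

\subsection{Operators with Bounded Random Perturbations}\label{sec: bounded}

Let $H$ be a deterministic self-adjoint operator on an infinite-dimensional Hilbert space, bounded below and with compact resolvent. Let $V$ be a random bounded self-adjoint operator, with no assumption on the tail of $\|V\|$. Take $(r_n)$ and $(x_n)$ to be the ordered eigenvalues of $H$ and $H+V$. The min-max principle gives $|g_n|\le\|V\|$, hence $w_k\le2\|V\|$. By Proposition \ref{prop: sharp}, the spectrum of $H+V$ is number rigid whenever $s_k/k\to\infty$.

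The corresponding hypothesis in \cite[Corollary 1.9]{Dj} is $r_n/n\to\infty$, in which eigenvalues are counted with multiplicity. To see the difference, let $H=-\Delta$ on the sphere $S^d$. Then $s_k=(k-1)(k+d-2)$, so adding any almost surely bounded real random potential gives a number rigid spectrum in every dimension. On the other hand, $r_n$ is of order $n^{2/d}$. For the constant potential $V=\pm1$ with a random sign, \eqref{eqn: sum} therefore fails when $d\ge2$. When $d\ge3$ we even have $|Y_R|\ge\#\{i:r_i\le R-1\}/R\to\infty$.

\subsection{Projected Perturbed Lattices}

Let $\|\cdot\|$ be the $\ell^1$ or $\ell^\infty$ norm on $\Z^d$, and let $\alpha>1$. Consider the points $\|z\|^\alpha+g_z$ for $z\in\Z^d$, where the $g_z$ are centered Gaussians with a common variance and arbitrary correlations. This process was shown to be deletion singular in \cite[Corollary 2.5]{DL}.

Here $s_k=(k-1)^\alpha$, and the Borel--Cantelli lemma gives $|g_z|=\mathrm{O}(\sqrt{\log\|z\|})$ almost surely as $\|z\|\to\infty$. Hence $w_1+\cdots+w_k=\mathrm{O}(k\sqrt{\log k})=\mathrm{o}(s_k)$, and the process is number rigid by Proposition \ref{prop: sharp}.

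\section{Proof of New Results}\label{sec: proofs}

Both propositions use the same function $F$. The \emph{deficit} of a configuration $\mu$ at level $t$ is
\[
D_\mu(t)=\#\{i:r_i\le t\}-\mu((-\infty,t]).
\]
Let $F(\mu)$ be its majority value, that is, the integer $j$ for which
\[
\liminf_{n\to\infty}\frac1n\,\mathrm{Leb}\{t\in[0,n]:D_\mu(t)=j\}>\frac12.
\]
There is at most one such $j$, and we put $F(\mu)=0$ if there is none. Since $D_\mu(t)$ is measurable in $\mu$ and right-continuous in $t$, it is jointly measurable. Hence $F$ is measurable by Tonelli's theorem.

\subsection{Proof of Proposition \ref{prop: main}}\label{sec: main proof}

Fix a bounded Borel set $B$ and a realization satisfying \eqref{eqn: sum}. Call a level $t$ \emph{crossed} if, for some $i$, it lies in the closed interval with endpoints $r_i$ and $x_i$. If $t$ is not crossed, then $r_i\le t$ exactly when $x_i\le t$. Therefore
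\begin{equation}\label{eqn: exact}
D_{\Pi|_{B^c}}(t)=\Pi((-\infty,t])-\Pi((-\infty,t]\setminus B)=\Pi(B)
\qquad\text{for every uncrossed }t>\sup B.
\end{equation}

When $R$ is large, every $i$ with $r_i>2R$ has $|g_i|\le r_i/2$ by \eqref{eqn: sum}, so its interval misses $[0,R]$. The crossed levels in $[0,R]$ thus have Lebesgue measure at most
\[
\sum_{i:\,r_i\le2R}|g_i|=\mathrm{o}(R),
\]
where we applied \eqref{eqn: sum} at the last $n$ with $r_n\le2R$. So \eqref{eqn: exact} holds on a set of levels of density one, and $F(\Pi|_{B^c})=\Pi(B)$. \qed

\subsection{Proof of Proposition \ref{prop: sharp}}\label{sec: sharp proof}

To reach the optimal constant we must avoid losing the factor $2$ in the cutoff $2R$. For this we borrow from \cite{Dj} the device of looking at the last interval that reaches down to $R$.

Fix a realization satisfying \eqref{eqn: sharp}, and choose $0<c<1/2$ such that $w_1+\cdots+w_k\le cs_k$ for all large $k$. The set of crossed levels is $\bigcup_kK_k$. For large $k$ we have $\min K_k\ge(1-c)s_k$, so $\min K_k\to\infty$ and $x_n\to\infty$.

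For large $R$, let $m$ be the largest index with $\min K_m\le R$, and note that $m\to\infty$ as $R\to\infty$. The crossed levels in $[0,R]$ lie in $K_1\cup\cdots\cup K_m$. If $s_m>R$, then $K_m$ contains $(R,s_m]$, which is disjoint from $[0,R]$. The crossed levels in $[0,R]$ therefore have measure at most
\[
w_1+\cdots+w_m-(s_m-R)_+\le cs_m-(s_m-R)_+\le cR.
\]

For any finite $S\subset\N$, we have $D_{\Pi_S}(t)=|S|$ at every uncrossed level $t$ exceeding all $x_i$ with $i\in S$. These levels have lower density at least $1-c>1/2$, so $F(\Pi_S)=|S|$. Taking $S=\{i:x_i\in B\}$ gives number rigidity. Finally, if $|S|\ne|T|$, then the laws of $\Pi_S$ and $\Pi_T$ are carried by the disjoint measurable sets $\{F=|S|\}$ and $\{F=|T|\}$. \qed

\begin{thebibliography}{GLGL20}

\bibitem[AM80]{AM}
M.~Aizenman and P.~A. Martin.
Structure of Gibbs states of one dimensional Coulomb systems.
\emph{Comm. Math. Phys.}, 78(1):99--116, 1980.

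\bibitem[Buf16]{Buf}
A.~I. Bufetov.
Rigidity of determinantal point processes with the Airy, the Bessel and the Gamma kernel.
\emph{Bull. Math. Sci.}, 6(1):163--172, 2016.

\bibitem[DD25]{DD}
D.~Dereudre and R.~Digneaux.
Rigidity of one-dimensional point processes via optimal transport.
arXiv:2510.17257, 2025.

\bibitem[Dje26]{Dj}
Y.~Djellouli.
Spectral rigidity of stochastic operators with heavy tailed perturbations.
arXiv:2611.09811, 2026.

\bibitem[DGL25]{DL}
Y.~Djellouli and P.~Y. Gaudreau Lamarre.
On the rigidity of projected perturbed lattices.
arXiv:2511.10610, 2025.

\bibitem[GLGL20]{GGL}
P.~Y. Gaudreau Lamarre, P.~Ghosal, and Y.~Liao.
Spectral rigidity of random Schr\"odinger operators via Feynman--Kac formulas.
\emph{Ann. Henri Poincar\'e}, 21(7):2259--2299, 2020.

\bibitem[GP17]{GP}
S.~Ghosh and Y.~Peres.
Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues.
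\emph{Duke Math. J.}, 166(10):1789--1858, 2017.

\bibitem[HS13]{HS}
A.~E. Holroyd and T.~Soo.
Insertion and deletion tolerance of point processes.
\emph{Electron. J. Probab.}, 18, no.~74, 2013.

\bibitem[Kat66]{Kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}.
Springer, 1966.

\bibitem[KLY18]{KLY}
M.~A. Klatt, G.~Last, and D.~Yogeshwaran.
Hyperuniform and rigid stable matchings.
arXiv:1810.00265, 2018.

\bibitem[LR25]{LR}
R.~Lachi\`eze-Rey.
Hyperuniform random measures, transport and rigidity.
arXiv:2510.18392, 2025.

\bibitem[PS14]{PS}
Y.~Peres and A.~Sly.
Rigidity and tolerance for perturbed lattices.
arXiv:1409.4490, 2014.

\end{thebibliography}

\end{document}
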